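# Order Barriers for Second-Order Cone Formulations of the Soft Landing Optimal Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lossless convexification gives the planetary soft landing problem convex control constraints in continuous time. The result is then approximated by a second-order cone program (SOCP), and this paper bounds the size of that approximation from below. We consider a lander that can hover, with a vertical pointing axis and a circular glide slope cone. Mass depletion and planetary rotation are allowed. Every SOCP, or finite library of SOCPs, that takes the initial state as an affine parameter and computes the minimum landing error to worst-case accuracy $\delta$ has size at least of order $\delta^{-1/12}$, up to a logarithmic factor. The exponent improves to $1/8$ under a thrust condition met by the standard Mars example. These bounds hold however the SOCP is constructed, so no such formulation converges exponentially. We also consider the minimum fuel problem with a fixed flight time and a fixed basis for the thrust acceleration. If a family of min–max descents is feasible, order $\delta^{-1/2}$ basis functions are necessary. This order is attained when the mass is constant.

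**Index Terms**—Extension complexity, lossless convexification, lower bounds, planetary soft landing, second-order cone programming.

## I. INTRODUCTION

Powered descent guidance must bring a lander to rest near a target while respecting bounds on the magnitude and direction of the thrust, a speed limit, and a glide slope cone. Açıkmeşe, Carson, and Blackmore [1], building on [2] and [3], relaxed the nonconvex thrust constraints with one slack variable and gave conditions under which the relaxation is lossless. A change of variables and a discretization then produce an SOCP in which the initial state is a parameter.

Interior point methods solve a given SOCP to accuracy $\delta$ in a number of iterations proportional to $\log(1/\delta)$. The accuracy delivered for the landing problem also depends on how well the SOCP represents it. One may hope that a better construction would make this step equally cheap. Spectral methods converge exponentially on analytic problems, and auxiliary variables can achieve the same without any time grid. For example, Ben-Tal and Nemirovski [4] approximate a disk to accuracy $\delta$ with $O(\log(1/\delta))$ linear inequalities. We show that no such economy is possible for soft landing.

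Several works address the passage to finite dimensions. Pseudospectral transcriptions are developed in [5]. The number of grid points at which losslessness fails under pointing constraints is bounded in [6]. In [7], constraints are enforced at all times for a piecewise constant control by a global search over sample times. Second-order approximation of linear control systems, and the difficulty of exceeding that order by conventional time stepping, go back to Veliov [8], [9]. These results concern particular classes of schemes. Bounds that cover all formulations come from extension complexity [10], [11]. The closest such result is Fawzi's theorem [12] that the $3\times3$ positive semidefinite cone has no exact second-order cone representation. Lower bounds for polyhedral approximation in growing dimension appear in [13] and [14]. We know of no earlier bound of this type for the landing problem.

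In this paper, we show that the obstruction of [12] is present in the landing problem, and we determine a rate of convergence that it forbids. Consider a lander that sweeps around the inside of the glide slope cone so fast that full thrust just prevents it from leaving. Over a short time, the graph of its azimuth is nearly a line. The glide slope inequality for a given time and azimuth corresponds to a point in the same plane, and its margin is comparable to the squared distance from the point to the line. A small SOCP cannot reproduce all of these margins. Consequently, no family of SOCPs with the initial state as an affine parameter converges uniformly with order above 12 for a lander that can hover. Under an additional thrust condition, the limit is order 8 (Theorem 1). For transcriptions with a fixed control basis, a separate argument lowers the limit to order 2, provided that certain min–max descents are feasible (Theorem 2).

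The counting argument in the Appendix is assembled from known tools. These are slack factorizations [10], [11], rescaling of the factors [15], dyadic subdivision of angles in the spirit of [4], and the comparison of two distributions on rectangles as in [13]. Its Fourier estimate is the classical half-derivative smoothing of the Radon transform, which also underlies the high–low inequality of incidence geometry [16].

### A. Partial List of Notations

The vector $e_1$ points upward, and $\mathbb B$ is the closed unit ball of $\mathbb R^6$. The matrix $S$ is the skew-symmetric matrix with $Sr=\omega\times r$, where $\omega$ is the angular velocity of the planet. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the problem data, but never on $\delta$ or on the formulation. A *rectangle* in $P\times Q$ is a set $A\times B$ with $A\subseteq P$ and $B\subseteq Q$.

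## II. SOFT LANDING AND ITS CONIC FORMULATIONS

We use the model of [1], with the target at the origin and with gravity and the pointing axis vertical, as in the examples there. The dynamics are

$$\ddot r+2S\dot r+S^2r=-ge_1+T/m,\qquad \dot m=-\alpha\Gamma, \tag{1}$$

with $(r(0),\dot r(0))=x\in\mathbb R^6$, $m(0)=m_0$, $g>0$, and $\alpha\ge0$. The relaxed control constraints are

$$\rho_1\le\Gamma\le\rho_2,\qquad T\in\Gamma D,\qquad D:=\{d:\|d\|\le1,\ e_1^Td\ge\cos\theta\}, \tag{2}$$

where $0<\rho_1<\rho_2$ and $\theta\in(0,\pi]$. The original nonconvex constraints are (2) together with

$$\|T\|=\Gamma. \tag{3}$$

For $\gamma\in(0,\pi/2)$, the glide slope cone is $K:=\{r:r_1\cos\gamma\ge\|(r_2,r_3)\|\sin\gamma\}$. The remaining constraints are

$$r(t)-r(t_f)\in K,\quad \|\dot r(t)\|\le V_{\max},\quad m(t_f)\ge m_0-m_f>0,\quad e_1^Tr(t_f)=0,\quad \dot r(t_f)=0, \tag{4}$$

with $V_{\max}>0$.

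**Problem 1 (Minimum Landing Error):** Minimize $\|r(t_f)\|$ subject to (1)–(4).

**Problem 2 (Minimum Fuel to the Target):** Minimize $\int_0^{t_f}\Gamma\,dt$ subject to (1)–(4) and $r(t_f)=0$.

The relaxations of [1] are obtained by dropping (3). The flight time $t_f>0$ is fixed unless stated otherwise.

**Assumption 1:** The lander can hover for a time $t_f$ with some margin. That is,

$$\rho_1<m_0g\exp(-\alpha gt_f),\qquad m_0g<\rho_2,\qquad m_0\exp(-\alpha gt_f)>m_0-m_f .$$

**Definition 1:** A *formulation* is a finite list of SOCPs. Each has its own variables $y$, and its objective, equalities, and cone arguments are affine in $(x,y)$. The coefficients are arbitrary real numbers that do not depend on $x$. The *size* $N$ is the number of programs plus the sum of the dimensions of all cones, where a linear inequality has dimension one. The *acceptance set* $F$ consists of the states $x$ for which some program is feasible. The *value* at $x$ is the least of the optimal values of the programs.

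The SOCP of [1] is a formulation with one program. Definition 1 also covers graded meshes, collocation of any degree, and any conic approximation of the mass dynamics. A list can represent a finite search over flight times or meshes. The variables need not describe a trajectory.

**Definition 2:** Let $\mathcal L$ be the set of states $x$ for which Problem 2 is feasible. Let $\mathcal L_\delta$ be the set of states from which some control satisfying (2), with $m>0$, keeps $r$ within $\delta$ of $K$ until a time at which $\|(r,\dot r)\|\le\delta$. A formulation is *$\delta$-accurate* if

$$\mathcal L\subseteq F+\delta\mathbb B,\qquad F\subseteq\mathcal L_\delta+\delta\mathbb B. \tag{5}$$

**Remark 1:** Requirement (5) is deliberately weak. The set $\mathcal L_\delta$ allows relaxed controls and any flight time, and it ignores the speed and fuel limits. In particular, the lower bound does not depend on whether the relaxation is lossless when state constraints are active.

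## III. LOWER BOUNDS ON THE SIZE OF A FORMULATION

Let $\beta:=\min\{\theta,\gamma\}$. Put $k:=4$ if

$$\rho_2\cos\beta>m_0g, \tag{6}$$

and $k:=3$ otherwise. Write $r=(z,R\cos\varphi,R\sin\varphi)$, and define

$$\begin{aligned}G&:=z\cos\gamma-R\sin\gamma,\\ \nu(\varphi)&:=(\cos\gamma,-\sin\gamma\cos\varphi,-\sin\gamma\sin\varphi),\\ d(\varphi)&:=(\cos\beta,-\sin\beta\cos\varphi,-\sin\beta\sin\varphi).\end{aligned}$$

Then $r\in K$ exactly when $G\ge0$. The vector $\nu(\varphi)$ is an inward unit normal of $K$, and $d(\varphi)$ is the admissible thrust direction closest to it. The first lemma constructs states from which the lander grazes the cone and still reaches the target.

**Lemma 1:** Let Assumption 1 hold. After a fixed change of units, there are $\kappa\in(0,1]$, $t_1>0$, and a smooth family of states $x(p,\Omega)\in\mathcal L$, for $|p|\le\kappa$ and $|\Omega-1|\le\kappa$, with the following property. The trajectory from $x(p,\Omega)$ under the feedback $T=\rho_2d(\varphi)$, $\Gamma=\rho_2$ satisfies

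$$c\le R(t)\le C,\qquad 0\le G(t)\le Ct^k,\qquad |\varphi(t)-p-\Omega t|\le Ct^2 \tag{7}$$

for $0\le t\le t_1$.

*Proof:* Measure time in units of $\epsilon$ and length in units of $\epsilon^2$. Accelerations and $K$ are unchanged, while $(S,\alpha,V_{\max},t_f)$ becomes $(\epsilon S,\epsilon\alpha,V_{\max}/\epsilon,t_f/\epsilon)$. Consider the initial states

$$R=R_0,\quad \dot R=W,\quad \varphi=p,\quad\dot\varphi=\Omega,\quad z=R_0\tan\gamma,\quad \dot z=W\tan\gamma .$$

All of them have $G(0)=\dot G(0)=0$.

*Step 1: the feedback system at $\epsilon=0$.* Define

$$A_h:=\frac{\rho_2}{m_0}\sin\beta,\qquad A_v:=\frac{\rho_2}{m_0}\cos\beta-g,\qquad A_n:=A_h\sin\gamma+A_v\cos\gamma .$$

We have $A_h>0$. Also $A_n=(\rho_2/m_0)\cos(\gamma-\beta)-g\cos\gamma>0$, because $\rho_2>m_0g$. The horizontal force is central, so $\ell:=R^2\dot\varphi$ is constant, and

$$\ddot z=A_v,\qquad \ddot R=\frac{\ell^2}{R^3}-A_h,\qquad \ddot G=A_n-\frac{\ell^2\sin\gamma}{R^3}.$$

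In particular,

$$\ddot G(0)=A_n-R_0\Omega^2\sin\gamma,\qquad G^{(3)}(0)=3W\Omega^2\sin\gamma. \tag{8}$$

Take $p=0$, $\Omega=1$, and $R_0=\bar R:=A_n/\sin\gamma$, so that $\ddot G=A_n(1-\bar R^3/R^3)$. We choose $W$ and $t_1$ so that

$$G(t)/t^k\ \text{extends to a positive continuous function on }[0,t_1],\qquad \dot r(t_1)\in\operatorname{int}K. \tag{9}$$

If $k=4$, then $A_v>0$, and we take $W=0$. The energy $\dot R^2/2+\ell^2/(2R^2)+A_hR$ is conserved. Its potential part is convex in $R$, and it is decreasing at $\bar R$ because $\ddot R(0)=A_v\cot\gamma>0$. Hence $R\ge\bar R$ at all times, and the horizontal speed is bounded. Thus $\ddot G\ge0$. The first nonzero derivative of $G$ at $0$ is $G^{(4)}(0)=3A_n\ddot R(0)/\bar R>0$. Since $\dot z=A_vt$ is unbounded, (9) holds for large $t_1$.

If $k=3$, we take $t_1=1$ and $W>A_h$. From $\ddot R\ge-A_h$ we get $\dot R>0$ and $R\ge\bar R+Wt/2$ on $[0,1]$. Thus $\ddot G\ge0$, and $G^{(3)}(0)>0$. As $W\to\infty$, we have $\dot G(1)\to A_n$ and $\ell/R(1)\to0$. The horizontal speed is at most $\dot R+\ell/R$, so $\dot r(1)\in\operatorname{int}K$ once $\dot G(1)>\ell\sin\gamma/R(1)$. Hence (9) holds for large $W$.

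*Step 2: perturbation.* The feedback system is smooth where $R>0$. Its solution on $[0,t_1]$ therefore depends smoothly on $(p,\Omega,R_0,W,\epsilon)$ near the values above. By (8) and the implicit function theorem, we can solve $\ddot G(0)=0$ for $R_0$ when $k=3$, keeping $W$ fixed. When $k=4$, we can solve $\ddot G(0)=G^{(3)}(0)=0$ for $(R_0,W)$. The solutions are smooth in $(p,\Omega,\epsilon)$. By Taylor's formula, $G(t)/t^k$ is then jointly continuous in $t$ and these parameters. So (7) and (9) hold whenever $|p|$, $|\Omega-1|$, and $\epsilon$ are at most some $\kappa\in(0,1]$.

*Step 3: completing the landing.* For $0\le s\le1$, set

$$r(t_1+t_2s):=(1-s)^2\big[(1+2s)\,r(t_1)+t_2s\,\dot r(t_1)\big].$$

This arc matches the position and velocity at $t_1$ and ends at rest at the origin. It lies in $K$, being a nonnegative combination of two vectors of $K$. Its acceleration is $O(1/t_2)$, uniformly in the parameters.

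Choose $t_2$ large and then $\epsilon>0$ small. The thrust acceleration required by (1) on this arc is then as close as we wish to $ge_1$, and $m=m_0-O(\epsilon)$. Since $\rho_1<m_0g<\rho_2$ and $\theta>0$, the thrust satisfies (2) with $\Gamma=\|T\|$.

Finally, hold $r=0$ with $T=mge_1$ until the flight time expires. In the original units, the motion lasts a time $O(\epsilon)$ and has speed $O(\epsilon)$. The mass always exceeds $m_0\exp(-\alpha gt_f)-O(\epsilon)$. For small $\epsilon$, Assumption 1 therefore gives (2)–(4) throughout. Fix such an $\epsilon$. ■

We keep these units until the end of the proof of Theorem 1, and again write $S$ and $\alpha$ for the rescaled data. This changes $\delta$ in (5) only by a constant factor. Define

$$P:=[0,1]\times[1,1+\kappa],\qquad Q:=[0,1]\times[-1,3].$$

For $(p,\Omega)\in P$ and $(v,w)\in Q$, let

$$s:=p+\Omega v-w. \tag{10}$$

Thus $s=0$ when the point $(v,w)$ lies on the line with intercept $p$ and slope $\Omega$.

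**Lemma 2:** Under Assumption 1, there are $t_0>0$ and affine functions $f_{t,w}$ on $\mathbb R^6$, for $0\le t\le t_0$ and $w\in\mathbb R$. They are continuous in $(t,w)$, have uniformly bounded gradients, and satisfy the following.

1) $f_{t,w}\ge-C\delta$ on $\mathcal L_\delta$.

2) For all small $\tau>0$, on $P\times Q$,

$$cs^2-C\tau^{k-2}\le\tau^{-2}f_{\tau v,\tau w}\big(x(\tau p,\Omega)\big)\le Cs^2+C\tau^{k-2}. \tag{11}$$

*Proof:* Let $r^0(t;x)$ solve (1) with $T=0$. It is affine in $x$. The left side of the first equation in (1) equals $\exp(-tS)\frac{d^2}{dt^2}(\exp(tS)r)$. Hence every trajectory satisfies

$$\nu(w)^Tr(t)=\nu(w)^Tr^0(t;x)+\int_0^t(t-t')\,y(t')^T\frac{T(t')}{m(t')}\,dt', \tag{12}$$

where $y(t'):=\exp((t-t')S)\nu(w)$. Let $h(y):=\max_{d\in D}y^Td$ and $\sigma(t):=\rho_2/(m_0-\alpha\rho_2t)$, and define

$$f_{t,w}(x):=\nu(w)^Tr^0(t;x)+\int_0^t(t-t')\,\sigma(t')\,h(y(t'))\,dt' .$$

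Choose $t_0\le t_1$ so small that $e_1^Ty(t')>0$ and $(m_0-\alpha\rho_2t_0)g>\rho_1$. Then $h(y(t'))>0$. Under (2) we have $\Gamma/m\le\sigma$, so (12) gives $f_{t,w}(x)\ge\nu(w)^Tr(t)$.

Let $x\in\mathcal L_\delta$, and take a trajectory as in Definition 2. If it ends before $t_0$, continue it with $T=mge_1$ and $\Gamma=mg$, which keeps $\|r\|\le C\delta$ up to $t_0$. In either case, $r(t)$ is within $C\delta$ of $K$. Since $\nu(w)^Tr\ge0$ on $K$, this proves 1).

For 2), observe that $\nu(\varphi)=\lambda d(\varphi)-\mu e_1$, where $\lambda=\sin\gamma/\sin\beta\ge1$ and $\mu=\sin(\gamma-\beta)/\sin\beta\ge0$. If $\mu>0$, then $\beta=\theta$, so $e_1^T(d-d(\varphi))\ge0$ for $d\in D$. Hence, for every $d\in D$,

$$\nu(\varphi)^T(d(\varphi)-d)\ge1-d(\varphi)^Td\ge\tfrac12\|d-d(\varphi)\|^2 .$$

It follows that $y^T(d-d(\varphi))\le\|y-\nu(\varphi)\|\,\|d-d(\varphi)\|-\frac12\|d-d(\varphi)\|^2$ for every $y$. Therefore

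$$0\le h(y)-y^Td(\varphi)\le\tfrac12\|y-\nu(\varphi)\|^2. \tag{13}$$

Apply (12) to the feedback trajectory from $x(\tau p,\Omega)$, at time $t=\tau v$ and azimuth $\tau w$. On this trajectory $T/m=\sigma d(\varphi)$, and $\|y(t')-\nu(\varphi(t'))\|=O(\tau)$ by (7). By (13), the value of $f_{\tau v,\tau w}$ is

$$\nu(\tau w)^Tr(t)+O(\tau^4)=G(t)+R(t)\sin\gamma\,\big(1-\cos(\varphi(t)-\tau w)\big)+O(\tau^4).$$

By (7), we have $0\le G(t)\le C\tau^k$ and $\varphi(t)-\tau w=\tau s+O(\tau^2)$. This gives (11). ■

**Theorem 1:** Let Assumption 1 hold. Put $q=8$ if (6) holds, and $q=12$ otherwise. There are $c,\delta_0>0$ such that, for $0<\delta<\delta_0$, every $\delta$-accurate formulation has size

$$N\ge\frac{c\,\delta^{-1/q}}{\log^4(1/\delta)}. \tag{14}$$

*Proof:* We rely on Lemmas 3 and 6 of the Appendix. Set $\tau:=\delta^{1/k}$ and $\eta:=\tau^{(k-2)/2}$.

Round the points of $P$ and $Q$ to finite grids. Take the grids so fine that rounding changes $f_{\tau v,\tau w}(x(\tau p,\Omega))$ by at most $\delta$. By Lemma 1 and (5), each grid point of $P$ has a state $\hat x\in F$ within $\delta$ of $x(\tau p,\Omega)$. By Lemma 2 and (5), there is a constant $C_1$ such that $\hat f:=f_{\tau v,\tau w}+C_1\delta$ is nonnegative on $F$ for each grid point of $Q$.

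Define $\Psi:=\tau^{-2}\hat f(\hat x)$ on $P\times Q$, using the rounded arguments. Since $\delta/\tau^2=\eta^2$, inequality (11) gives

$$cs^2-C\eta^2\le\Psi\le Cs^2+C\eta^2. \tag{15}$$

By Lemma 3,

$$\Psi=\sum_{i=1}^n\big(a_i(p,\Omega)^Tb_i(v,w)\big)^2 \tag{16}$$

with $n\le4N$, where $a_i$ and $b_i$ are measurable and take finitely many values in $\mathbb R^2$. Lemma 6 gives $n\ge c\,\eta^{-1/2}/\log^4(1/\eta)$. Finally, $\eta^{-1/2}=\delta^{-(k-2)/(4k)}=\delta^{-1/q}$. ■

**Corollary 1:** Let Assumption 1 hold. Let $E(x)$ be the optimal value of Problem 1 or of its relaxation, with the flight time either equal to $t_f$ or free. Suppose that the value $\hat E$ of a formulation satisfies $|\hat E-E|\le\delta$ wherever $\min\{\hat E,E\}\le1$. Then (14) holds for small $\delta$, with a different $c$.

*Proof:* Add to each program the constraint that its objective is at most $2\delta$. This at most doubles the size. If $x\in\mathcal L$, then $E(x)=0$, so $x$ is accepted. If $x$ is accepted, then $E(x)\le3\delta$, so some trajectory lands within $4\delta$ of the target. By (4), it stays within $4\delta$ of $K$. The new formulation is therefore $4\delta$-accurate. ■

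Thus no family of formulations has worst-case error $O(N^{-q'})$ with $q'>q$, and none converges exponentially in $N$. This is consistent with the iteration bounds invoked in [1], which concern the solution of one fixed SOCP.

The bound is asymptotic and worst case, and the states used to prove it lie on the glide slope cone. It does not apply to a method that computes its coefficients from the initial state, such as the choice of sample times in [7]. Nor does it apply to semidefinite programs with larger blocks.

### A. Transcriptions With a Fixed Control Basis

In [1] and [2], the thrust acceleration $u=T/m$ is expanded in a basis that does not depend on the initial state. For this class a stronger bound holds, and it already arises from nearly vertical descents.

**Definition 3:** A linear space $\mathcal V$ of integrable functions $[0,t_f]\to\mathbb R^3$ is *$\delta$-adequate* if every $x\in\mathcal L$ has a solution of (1) such that:

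1) $T/m\in\mathcal V$, $\|T\|\le\Gamma$, and $\rho_1-\delta\le\Gamma\le\rho_2+\delta$;

2) $\|(r(t_f),\dot r(t_f))\|\le\delta$;

3) $\int_0^{t_f}\Gamma\,dt$ exceeds the optimal value of Problem 2 by at most $\delta$.

Let $d_0(t):=\exp((t_f-t)S)e_1$. This direction is inertially fixed, and it is vertical at touchdown. The *min–max descent* with switch time $t_s$ uses $T=\Gamma d_0$, with $\Gamma=\rho_1$ before $t_s$ and $\Gamma=\rho_2$ afterward. Its initial state is the one that this control steers to rest at the origin at time $t_f$.

**Assumption 2:** The min–max descents satisfy (2)–(4) for all $t_s$ in some interval $I\subset(0,t_f)$ of positive length.

If $\rho_2>m_0g$, this holds for all small $t_f$. Indeed, when $t_s/t_f$ is below a small constant, the altitude is at least $c(t_f-t)^2$, while the horizontal offset is $O(t_f)(t_f-t)^2$. The speed, the fuel used, and the thrust tilt are all $O(t_f)$. Section IV checks a realistic flight time.

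**Theorem 2:** For small $\delta>0$, the following hold.

1) Under Assumption 2, every $\delta$-adequate space has dimension at least $c\,\delta^{-1/2}$.

2) If $\alpha=0$, there is a $\delta$-adequate space of piecewise constant functions of dimension $O(\delta^{-1/2})$. There is also a $\delta$-accurate formulation of size $O(\delta^{-1/2})$.

*Proof:* To prove 1), fix $t_s\in I$, and mark the quantities of its min–max descent with an asterisk. Take a solution from the same initial state as in Definition 3, and put

$$Y(t):=\int_t^{t_f}d_0^Tu\,dt',\qquad J:=\int_0^{t_f}\Gamma\,dt .$$

We first show that $Y$ is close to $Y^*$. The min–max descent is feasible, so $J\le J^*+\delta$. Define

$$H(t,J):=\int_{\max\{\rho_1t,\ J-\rho_2(t_f-t)\}}^{J}\frac{dj}{m_0-\alpha j}.$$

This function is nondecreasing and Lipschitz in $J$ on the relevant range, and $H(t,J^*)=Y^*(t)$. The bounds on $\Gamma$ show that $\int_0^t\Gamma\,dt'$ is at least the lower limit of this integral minus $\delta t_f$. Hence

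$$Y(t)\le\int_t^{t_f}\frac{\Gamma}{m}\,dt'\le H(t,J)+C\delta\le Y^*(t)+C\delta. \tag{17}$$

By (1), the function $\zeta:=d_0^T(r-r^*)$ satisfies $\ddot\zeta=d_0^T(u-u^*)$ and $\zeta(0)=0$. Therefore

$$\int_0^{t_f}(Y-Y^*)\,dt=\int_0^{t_f}t\,\ddot\zeta\,dt=t_f\dot\zeta(t_f)-\zeta(t_f)=O(\delta).$$

Together with (17), this gives

$$\|Y-Y^*\|_{L^1}\le C\delta. \tag{18}$$

In the sense of distributions, $-\ddot Y^*$ is the sum of a point mass at $t_s$ and the function $\alpha(\Gamma^*/m^*)^2$. The point mass has weight at least $\sigma_0:=(\rho_2-\rho_1)/m_0$, and the function is bounded uniformly in $t_s$. Shrink $I$ so that the integral of this function over $I$ is always at most $\sigma_0/4$.

Divide $I$ into $M$ equal intervals. Let $Y_i$ be the function $Y$ obtained when $t_s$ is the $i$th midpoint. Choose smooth functions $0\le\psi_j\le1$, supported in the $j$th interval and equal to one at its midpoint, with $|\ddot\psi_j|\le CM^2$. Consider the $M\times M$ matrix with entries $-\int Y_i\ddot\psi_j\,dt$.

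By (18) and the disjointness of the supports, its $i$th row is a multiple of the $i$th unit vector plus an error. The multiple is at least $\sigma_0$, and the error has $\ell^1$ norm at most $\sigma_0/4+CM^2\delta$. For $M=\lfloor c\,\delta^{-1/2}\rfloor$ with $c$ small, the matrix is strictly diagonally dominant and has rank $M$. Its rows are images of elements of $\mathcal V$ under one linear map. Hence $\dim\mathcal V\ge M$.

To prove 2), take a uniform grid $j\Delta$ on $[0,t_f]$, with piecewise linear hat functions $\chi_j$. Let $I_j:=[(j-\frac12)\Delta,(j+\frac12)\Delta]\cap[0,t_f]$, so that $|I_j|=\int\chi_j$. Given a control that is feasible for Problem 2, define

$$(\bar T,\bar\Gamma):=|I_j|^{-1}\int\chi_j\,(T,\Gamma)\,dt\qquad\text{on }I_j .$$

This control satisfies (2), by convexity, and it has the same cost.

Let $\Xi$ be a Lipschitz matrix function that is $C^2$ on each side of one point. Then $\int\Xi T$ and $\int\Xi\bar T$ both equal $\sum_j\Xi(j\Delta)\int\chi_jT+O(\Delta^2)$. The first estimate is the error of linear interpolation, and the second is that of the midpoint rule. The boundedly many cells at the ends and at the exceptional point contribute $O(\Delta^2)$ each.

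The kernels that give $r(t)$ and $\dot r(t_f)$ in terms of $T$ are of this type, uniformly in $t$. So the new trajectory stays within $C\Delta^2$ of $K$, and its final state has norm at most $C\Delta^2$. Applying this to a control within $\delta$ of optimal gives an adequate space, with $\Delta$ a small multiple of $\sqrt\delta$.

For the formulation, use the values $(\bar T,\bar\Gamma)$ as variables. Impose (2), the constraints $r(j\Delta)+C\Delta^2e_1\in K$, and $\|(r(t_f),\dot r(t_f))\|\le C\Delta^2$. For large enough $C$, this SOCP accepts all of $\mathcal L$, and its size is $O(1/\Delta)$. Its trajectories have uniformly bounded $\ddot r$, so they stay within $O(\Delta^2)$ of $K$ between the nodes. This proves (5). ■

## IV. NUMERICAL EXAMPLE

We check the hypotheses for the Mars lander of [1]. Its data are $m_0=2000$ kg, $m_f=300$ kg, $\rho_1=4800$ N, $\rho_2=19\,200$ N, $\alpha=5\times10^{-4}$ s/m, $g=3.71$ m/s², and $\|\omega\|<7.1\times10^{-5}$ rad/s. As in the last example there, take $\gamma=30^\circ$, $\theta=120^\circ$, and $V_{\max}=90$ m/s.

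The initial weight is 7420 N. For $t_f\le87$ s we have $\exp(-\alpha gt_f)>0.85$, so Assumption 1 holds. This range includes all the flight times tabulated in [1]. Also $\rho_2\cos\beta>16\,600$ N, so (6) holds. Theorem 1 and Corollary 1 therefore apply with $q=8$.

For Assumption 2, take $t_f=45$ s and $I=[33,34]$ s. The fuel used is below 195 kg, and the thrust tilts by less than $0.2^\circ$. Integrate backward from touchdown. While the speed is below 90 m/s, rotation and tilt together alter the acceleration by less than 0.05 m/s². The vertical acceleration therefore lies in $[5.8,7.0]$ m/s² after the switch and in $[-1.4,-1.1]$ m/s² before it.

Consequently, the descent rate is at most 84 m/s, and it is at least 16 m/s before the switch. The horizontal speed is at most $0.05(t_f-t)$ m/s, which never exceeds the descent rate. The speed limit is never reached, and the glide slope constraint holds. By Theorem 2, no fixed basis for $u$, including a polynomial one, gives worst-case convergence of order above 2 in the sense of Definition 3 for this lander and flight time.

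## V. CONCLUSION

Even where the thrust constraints can be convexified without loss, passing to a finite SOCP has an unavoidable cost. For a lander that can hover, with a vertical pointing axis and a circular glide slope cone, every formulation with the initial state as an affine parameter needs size at least a power of $1/\delta$. Its order of convergence is at most 12, and at most 8 under (6). For a fixed control basis and under Assumption 2, the limit is order 2, and this order is attained at constant mass. The exact order for general formulations remains open. At constant mass and under Assumption 1 and (6), it lies between 2 and 8.

## APPENDIX

The first lemma is the factorization principle of [10] and [11], in the form needed here. We use conic duality [17, Sec. 5.9] as follows. Suppose an affine function is bounded below on the feasible set of a strictly feasible system of linear matrix inequalities $M_i\succeq0$. Then it equals its infimum plus $\sum_i\operatorname{tr}(M_iB_i)$, for some constant matrices $B_i\succeq0$.

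**Lemma 3:** Let $F$ be the acceptance set of a formulation of size $N$. There are $n\le4N$ and vectors $a_i(x),b_i(f)\in\mathbb R^2$ such that

$$f(x)=\sum_{i=1}^n\big(a_i(x)^Tb_i(f)\big)^2$$

for every $x\in F$ and every affine function $f$ that is nonnegative on $F$.

*Proof:* With extra variables, a second-order cone of dimension $j$ can be written using at most $j$ linear matrix inequalities of order two. Consider one program whose feasible set of pairs $(x,y)$ is nonempty, and write its inequalities as $M_i(x,y)\succeq0$.

Choose a point in the relative interior of the feasible set. Every null vector of $M_i$ at this point is a null vector at all feasible points, and hence on their affine hull. Restrict the variables to that affine hull, and compress each $M_i$ to its range at the chosen point. The feasible set is unchanged, and the system becomes strictly feasible. Duality gives

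$$f(x)=b_0(f)+\sum_i\operatorname{tr}\big(M_i(x,y)B_i(f)\big)$$

at all feasible points, with $b_0(f)\ge0$ and $B_i(f)\succeq0$.

Writing each matrix as a sum of two outer products turns each trace into four squares of the required form. The constant gives one more. Finally, for each $x\in F$, choose one program that accepts it and one feasible $y$. Set $a_i(x)=0$ for the terms belonging to the other programs. ■

**Lemma 4:** Let $\mathcal A,\mathcal B\subset\mathbb R^2$ be finite, with $|a^Tb|\le1$ on $\mathcal A\times\mathcal B$, and let $0<\lambda\le1/2$. There is a family of at most $C\log^3(1/\lambda)$ rectangles in $\mathcal A\times\mathcal B$, with $C$ absolute, that has the following property. Every pair with $|a^Tb|\ge\lambda$ lies in a member all of whose pairs $(a',b')$ satisfy $|a'^Tb'|\ge|a^Tb|/32$.

*Proof:* If $\mathcal A$ spans $\mathbb R^2$, choose $a_1,a_2\in\mathcal A$ maximizing $|\det(a_1,a_2)|$. Replace each $a$ by its coordinates in this basis, and each $b$ by $(a_1^Tb,a_2^Tb)$. Inner products are preserved. By Cramer's rule and the hypothesis, all coordinates now lie in $[-1,1]$. If $\mathcal A$ spans a line, do the same with its longest vector and set the second coordinates to zero. If $\mathcal A\subseteq\{0\}$, there is nothing to prove.

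For nonzero vectors, write $|a^Tb|=\|a\|\,\|b\|\,|\sin\pi(\phi(a)-\psi(b))|$, with $\phi(a),\psi(b)\in\mathbb R/\mathbb Z$. If $\varrho\in[0,1/2]$ is the distance between $\phi(a)$ and $\psi(b)$, the sine factor lies between $2\varrho$ and $\pi\varrho$. For each $j\ge3$, divide $\mathbb R/\mathbb Z$ into $2^j$ equal half-open arcs, and color them by their index modulo 8.

Given a pair with $|a^Tb|\ge\lambda$, choose $j\ge3$ with $2<2^j\varrho\le4$. Its two colors at level $j$ are neither equal nor adjacent modulo 8. Any two points with these colors are therefore at distance at least $2^{-j}\ge\varrho/4$.

Take the rectangle of all $(a',b')$ that have these colors and whose norms lie in the same dyadic intervals as $\|a\|$ and $\|b\|$. On this rectangle,

$$|a'^Tb'|\ge\|a\|\,\|b\|\,\varrho/8\ge|a^Tb|/(8\pi).$$

The three numbers $\|a\|$, $\|b\|$, and $\varrho$ lie in $[\lambda/(2\pi),\sqrt2]$. So there are $O(\log(1/\lambda))$ choices for each dyadic interval and for $j$, and at most 64 pairs of colors. ■

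For a bounded measurable function $\Phi$ on $P\times Q$ and $0\le s\le1$, define

$$\mathsf E_s\Phi:=\frac1\kappa\int_1^{1+\kappa}\!\!\int_0^1\!\!\int_0^1\Phi\big(p,\Omega;\,v,\,p+\Omega v-s\big)\,dp\,dv\,d\Omega .$$

This is an average over the pairs at which (10) takes the value $s$.

**Lemma 5:** Every measurable rectangle $A\times B\subseteq P\times Q$ satisfies

$$|\mathsf E_s\mathbf 1_{A\times B}-\mathsf E_0\mathbf 1_{A\times B}|\le4\sqrt{\pi s/\kappa}.$$

*Proof:* Let $\hat A(\xi,\Omega)$ be the Fourier transform of $\mathbf 1_A$ in $p$, and let $\hat B(v,\xi)$ be that of $\mathbf 1_B$ in $w$. Parseval's identity gives

$$\kappa\,\mathsf E_s\mathbf 1_{A\times B}=\int e^{-2\pi i\xi s}\left[\iint\overline{\hat A(\xi,\Omega)}\,\hat B(v,\xi)\,e^{2\pi i\xi\Omega v}\,dv\,d\Omega\right]d\xi .$$

By Plancherel's theorem, the operator on $L^2(\mathbb R)$ with kernel $e^{2\pi i\xi\Omega v}$ has norm $|\xi|^{-1/2}$. The bracket therefore has modulus at most $|\xi|^{-1/2}\|\hat A(\xi,\cdot)\|_2\|\hat B(\cdot,\xi)\|_2$. Also,

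$$|e^{-2\pi i\xi s}-1|\le\min\{2,\,2\pi|\xi|s\}\le2\sqrt{\pi|\xi|s}.$$

The powers of $|\xi|$ cancel. By the Cauchy–Schwarz inequality and Plancherel's theorem, the difference of the two averages is at most $2\kappa^{-1}\sqrt{\pi s\,|A|\,|B|}$. Finally, $|A|\le\kappa$ and $|B|\le4$. ■

**Lemma 6:** Suppose that $\Psi$ satisfies (15) and (16) on $P\times Q$, where $a_i$ and $b_i$ are measurable and take finitely many values in $\mathbb R^2$. Then $n\ge c\,\eta^{-1/2}/\log^4(1/\eta)$ for small $\eta$. The constants depend only on $\kappa$ and on those in (15).

*Proof:* After dividing by a constant, we may assume that $\Psi\le1$. We may also assume that $n\le1/\eta$.

Apply Lemma 4 with $\lambda=\eta^2$ to the values of each pair $(a_i,b_i)$, and pull the rectangles back to $P\times Q$. Each term of (16) yields at most $\Lambda:=C\log^3(1/\eta)$ measurable rectangles, where $\Lambda\ge1$. For a rectangle $\mathcal R$ of the $i$th term, let $\mu_{i,\mathcal R}$ be the minimum of $(a_i^Tb_i)^2$ on $\mathcal R$.

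Set $s_0:=C_2\eta\sqrt\Lambda$, where the constant $C_2$ is chosen below. For small $\eta$ we have $s_0\le1$. Define

$$\Phi:=\sum_i\sum_{\mathcal R}\min\{\mu_{i,\mathcal R},s_0^2\}\,\mathbf 1_{\mathcal R}.$$

Each summand is at most the corresponding term of (16). Conversely, wherever a term of (16) is at least $\eta^4$, Lemma 4 provides a rectangle containing that pair on which $\mu_{i,\mathcal R}$ is at least $1/1024$ of the term. Hence

$$\min\Big\{\frac{\Psi-n\eta^4}{1024},\ s_0^2\Big\}\le\Phi\le\Lambda\Psi .$$

By (15), for all large $C_2$ we have $\mathsf E_{s_0}\Phi\ge c_1s_0^2$, with $c_1>0$ independent of $C_2$. Also $\mathsf E_0\Phi\le C\Lambda\eta^2=Cs_0^2/C_2^2$. Fix $C_2$ so large that the latter is at most $c_1s_0^2/2$.

The function $\Phi$ is a sum of at most $n\Lambda$ rectangle indicators with weights at most $s_0^2$. Lemma 5 therefore gives

$$\tfrac12c_1s_0^2\le\mathsf E_{s_0}\Phi-\mathsf E_0\Phi\le Cn\Lambda s_0^2\sqrt{s_0}.$$

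Thus $n\ge c\,\eta^{-1/2}\Lambda^{-5/4}\ge c\,\eta^{-1/2}/\log^4(1/\eta)$. ■

## REFERENCES

[1] B. Açıkmeşe, J. M. Carson III, and L. Blackmore, "Lossless convexification of nonconvex control bound and pointing constraints of the soft landing optimal control problem," *IEEE Trans. Control Syst. Technol.*, vol. 21, no. 6, pp. 2104–2113, 2013.

[2] B. Açıkmeşe and S. R. Ploen, "Convex programming approach to powered descent guidance for Mars landing," *J. Guid., Control, Dyn.*, vol. 30, no. 5, pp. 1353–1366, 2007.

[3] L. Blackmore, B. Açıkmeşe, and D. P. Scharf, "Minimum-landing-error powered-descent guidance for Mars landing using convex optimization," *J. Guid., Control, Dyn.*, vol. 33, no. 4, pp. 1161–1171, 2010.

[4] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, vol. 26, no. 2, pp. 193–205, 2001.

[5] M. Sagliano, "Pseudospectral convex optimization for powered descent and landing," *J. Guid., Control, Dyn.*, vol. 41, no. 2, pp. 320–334, 2018.

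[6] D. Luo, F. Spada, and B. Açıkmeşe, "Discrete lossless convexification for pointing constraints," arXiv:2501.06931, 2025.

[7] V. Upadhyay, S. Ganguly, and D. Chatterjee, "Exact solutions to a class of constrained optimal control problems via lossless convexification for digital control," arXiv:2607.12109, 2026.

[8] V. M. Veliov, "Best approximations of control/uncertain differential systems by means of discrete-time systems," IIASA working paper, Laxenburg, Austria, 1991.

[9] V. M. Veliov, "Second-order discrete approximation to linear differential inclusions," *SIAM J. Numer. Anal.*, vol. 29, no. 2, pp. 439–451, 1992.

[10] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, vol. 43, no. 3, pp. 441–466, 1991.

[11] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, no. 2, pp. 248–264, 2013.

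[12] H. Fawzi, "On representing the positive semidefinite cone using the second-order cone," *Math. Program.*, vol. 175, pp. 109–118, 2019.

[13] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, "Approximation limits of linear programs (beyond hierarchies)," arXiv:1204.0957, 2012.

[14] H. Fawzi, "On polyhedral approximations of the positive semidefinite cone," arXiv:1811.09649, 2018.

[15] J. Briët, D. Dadush, and S. Pokutta, "On the existence of 0/1 polytopes with high semidefinite extension complexity," arXiv:1305.3268, 2013.

[16] A. Cohen, C. Pohoata, and D. Zakharov, "Lower bounds for incidences," arXiv:2409.07658, 2024.

[17] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge, U.K.: Cambridge Univ. Press, 2004.
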